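# The Price of an Unknown Commitment Date under Reward Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Tang, and Zhang (2026) study a decision-maker who experiments with $K$ arms until date $N$ and then commits to one arm, under a shifted reward, until date $T$. They find the minimax regret rate for known $N$ and leave unknown $N$ as an open question. We answer it. Every policy that does not know the date exceeds the known-date minimax regret, at some date, by a factor of order $(T/K)^{1/18}$. Reserving the first $K^{4/9}T^{5/9}$ rounds for the commitment decision attains this factor. More generally, we find the optimal factor for every set of possible dates, with the exact leading constant when both $K$ and the factor are large. We also show that every policy is matched up to a constant, at all dates simultaneously, by a reserve of fixed length. Two extensions determine the value of advance notice and of prior knowledge of the shift, and bound the value of adapting the reserve to the data. With many arms and a known date in the balanced regime, adaptation saves between 5% and 7%.

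## 1. Introduction

A firm often knows how its payoffs will change well before it knows when. Regulations are delayed, trade measures are suspended, and platforms move their deadlines. Experiments that prepare for the change lose money in the meantime, and they pay off only if the change comes early enough.

**Example 1 (A moving deadline).** In 2020, Google announced that Chrome would phase out third-party cookies. The date was postponed several times, and the plan was eventually dropped. An advertiser could test cookie-free designs throughout, at a cost in current revenue. Heavy testing was the right choice for an early phase-out and a waste for a very late one.

Jiang, Tang, and Zhang (2026), henceforth JTZ, model this tradeoff with a known commitment date. Their algorithm RAEC sets aside a predetermined amount of exploration for the commitment decision, and this amount is tuned to the date. We ask:

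> *How much of the known-date guarantee survives when the date is unknown, and which experiment design preserves the most?*

### 1.1 Main Results

The *price* of a set of possible dates is the smallest factor within which one policy can match the known-date minimax regret at all of them.

- **A two-date lower bound (Theorem 2).** For dates $n\le N$, the worst-case regrets of any policy satisfy
$$R(n)^2\,\big(R(N)+K\big)\ \ge\ \gamma_K^2\,\frac{K(T-n)^2}{4e},$$
where $\gamma_K\ge1/7$ and $\gamma_K\to1$ as $K\to\infty$.
- **Optimality of fixed reserves (Theorems 1 and 3).** This inequality is the only additional obstacle created by an unknown date. Policies that spend a fixed reserve at the start trace out the whole Pareto frontier up to constants, and they attain the constant $4e$.
- **The price of any set of dates (Theorem 4).** Table 1 lists the main cases.
- **Extensions (Theorems 5 and 6).** We find the price under advance notice and bounded shifts. For a known balanced date and many arms, we find the exact constant of the best fixed reserve. An adaptive reserve improves it by 5%, and no policy improves it by 7%.

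| Knowledge of the date | Order of the price |
|---|---|
| None | $(T/K)^{1/18}$ |
| Balanced regime, with $T-N\in[H_-,H_+]$ | $(H_+/H_-)^{2/9}$ |
| Announced $W$ rounds ahead | $1+\min\{(T/K)^{1/18},\ (K^{1/3}T^{2/3}/W)^{1/2}\}$ |

*Table 1. The price of not knowing the date. No logarithmic factors are hidden.*

### 1.2 Related Work

The model, the reserve-then-exploit design, and the idea of hiding the best commitment arm among costly arms come from JTZ. An unknown date does not change the minimax order of either objective taken alone. See Zimmert and Seldin (2021) for cumulative regret and Zhao et al. (2023) for simple regret.

Tradeoffs between the two objectives at a single date go back to Bubeck, Munos, and Stoltz (2011). Simchi-Levi and Wang (2023) bound from below the product of estimation error and the square root of regret. Theorem 2 has the same shape, but it links two dates and is sharp in $K$ and in the constant. Frontiers of regret profiles were studied for other parameters by Lattimore (2015) and Hadiji (2019).

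The closest sharp result for many arms is by Hassidim, Kupfer, and Singer (2020). They attain the leading term $\frac{K}{2\epsilon^2}\log\frac1\delta$ for PAC identification, with a lower bound for elimination algorithms. We borrow their use of a random subsample and a final run-off, and combine it with linear stopping boundaries in the style of Wald (1945) and Paulson (1964). Our bounds concern expected regret and cover all policies.

With a known date, the balanced regime resembles selection with sampling costs. Adusumilli (2022) solves that minimax problem for two arms, and Harding and Kandasamy (2025) give rates for $K$ arms. Theorem 6 addresses the leading constant for many arms.

## 2. Preliminaries

There are $K\ge3$ arms and a known horizon $T\ge2K$. A pull of arm $i$ reveals a pair of rewards $(f,g)$, drawn independently from an unknown distribution $\nu_i$ on $[0,1]^2$. This covers the model of JTZ, where both rewards are known functions of an observed outcome. Let $\Delta_{f,i}$ and $\Delta_{g,i}$ be the gaps of arm $i$ under the two rewards. Let $\mu_i$ be its mean $g$-reward, and put $\mu^*=\max_i\mu_i$. The *best arm* is a fixed arm with mean $\mu^*$.

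The date $N\in\mathcal D_0=\{K,\dots,T-1\}$ is fixed in advance and revealed only when it arrives. We write $H=T-N$. A possibly randomized policy $\pi$ chooses an arm $I_t$ in each round $t$. After the round, it names the arm $J_t$ to which it would commit. Its worst-case regret at date $N$ is
$$R_\pi(N)=\sup_\nu\ \mathbb E\Big[\sum_{t\le N}\Delta_{f,I_t}+H\,\Delta_{g,J_N}\Big].$$
The known-date minimax regret is $R^*(N)=\inf_\pi R_\pi(N)$. The price of a nonempty set $\mathcal D\subseteq\mathcal D_0$ is
$$\rho(\mathcal D)=\inf_\pi\max_{N\in\mathcal D}\frac{R_\pi(N)}{R^*(N)}\ \ge 1 .$$

**More notation.** The symbols $O(\cdot)$, $\lesssim$, and $\asymp$ hide only universal constants. Put
$$\psi(N)=\sqrt{KN}+K^{1/3}H^{2/3}+H\sqrt{K/N}.$$
This is the three-regime rate of JTZ. A date is *balanced* if the middle term is the largest. Note that $\psi(N)\ge K$.

We use two published facts about bandits with rewards in $[0,1]$.

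- **(F1)** On $k$ arms, the algorithm Tsallis-INF has pseudo-regret at most $4\sqrt{kn}+1\le5\sqrt{kn}$ after $n$ rounds, for all $n$ simultaneously (Zimmert and Seldin 2021, Theorem 1).
- **(F2)** There is a universal $c_0>0$ such that, for $N\ge K\ge2$, every algorithm has $N$-round pseudo-regret at least $c_0\sqrt{KN}$ on some $K$-armed Bernoulli instance (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012, Section 3.3).

The routine $\mathrm{Select}(\mathcal S,n)$ runs Tsallis-INF for $n$ rounds on the $g$-rewards of the arms in $\mathcal S$. It returns one of these $n$ pulls uniformly at random, a conversion taken from Bubeck, Munos, and Stoltz (2011). By (F1), the expected mean of its output is within $5\sqrt{|\mathcal S|/n}$ of the best mean in $\mathcal S$.

### 2.1 Additional Discussions

**What is known in advance.** We keep $T$ known, so a later date means a shorter commitment. If $H$ were known instead, a reserve of $K^{1/3}H^{2/3}$ rounds would be order-optimal at every date, by (3) below.

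**Scope of the constants.** All statements about orders hold for every $K\ge3$. The exact constants require $K\to\infty$, and we have not optimized how large $K$ must be.

## 3. Our Algorithm and Results

### 3.1 Our Algorithm

An *explorer* is a routine that uses only $g$-rewards, opens with a run of Tsallis-INF on all arms, and outputs an arm.

> **Algorithm 1: Front-Loaded Reserve (FLR).** The inputs are an integer $\tau$ and an explorer that makes at most $\tau$ pulls.
>
> **Stage I.** Run the explorer in rounds $1,\dots,\tau$. Pull arm 1 in any rounds it leaves unused.
>
> **Stage II.** Run Tsallis-INF on the $f$-rewards until the date arrives.
>
> **Commitment.** If $N\ge\tau$, commit to the explorer's output. Otherwise commit to a uniformly random pull among those made so far by its opening run.

The explorer $\mathrm{Select}([K],\tau)$ gives the optimal order. The optimal constant needs a second explorer. It finds a level that almost no arm exceeds, and then discards the arms below that level as cheaply as possible. Its parameters satisfy
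$$0<u\le\eta\le\tfrac1{40},\qquad K\ge\eta^{-14},\qquad b\in[\tfrac12,1],\qquad s\in(0,1].\tag{1}$$
Gaps are measured in units of $u$, and pulls in units of $Q=K/(4u^2)$.

To *appraise* a nonempty set $\mathcal S$, run $\mathrm{Select}(\mathcal S,\lceil\eta^2Q\rceil)$ and call its output the *winner*. Then pull the winner $\lceil\eta^2Q\rceil$ more times. The average $g$-reward of these pulls is the *score*.

> **Algorithm 2: Screening explorer.** Every step uses fresh samples.
>
> 1. **Fallback.** Let $i_0=\mathrm{Select}([K],\lceil\eta Q\rceil)$.
> 2. **Pilot.** Draw $\lceil\eta^6K\rceil$ arms uniformly with replacement, and appraise this set. Let the level $\ell$ be the score plus $2\eta u$.
> 3. **Sweep.** Test the arms one at a time. An arm *fails* as soon as the sum of $g-\ell-bu$ over its pulls in this test is at most $-bs/(4u)$. It *passes* if it completes $\bar n=\lceil\eta^{-6}u^{-2}\rceil$ pulls without failing. Abort the sweep if it would exceed $(s+25\eta)Q$ pulls. If it is not aborted, appraise the set of passing arms, if there are any.
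> 4. **Run-off.** Output $\mathrm{Select}(\mathcal F,\lceil\eta Q\rceil)$, where $\mathcal F$ consists of $i_0$ and all winners.

### 3.2 The Regret Upper Bound of Algorithm FLR

**Theorem 1 (Regret upper bound).** *For every $x>0$, some FLR policy satisfies*
$$R_{\rm FLR}(N)\le\beta\max\Big\{x,\ H\sqrt{\frac{K}{4ex}}\Big\}+C\,\psi(N)\qquad\text{for all }N\in\mathcal D_0,\tag{2}$$
*where $\beta$ and $C$ are universal. Moreover, for each $\varepsilon>0$ there is $C_\varepsilon$ such that, if $K\ge C_\varepsilon$, one can take $\beta=1+\varepsilon$ and $C=C_\varepsilon$.*

The reserve is essentially $x$. The first term in the maximum is its cost, which matters at late dates. The second is the commitment loss, which matters at early dates.

## 4. The Regret Upper Bound Analysis

For use in Section 6.2, we allow Step 3 to be repeated up to 200 times with the same $\ell$. The number of repetitions may depend on Steps 2 and 3, but not on Step 1. We regard the samples and random choices of every test and appraisal as drawn in advance. Each test then has a result even if it is never executed.

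Call an appraisal of $\mathcal S$ *accurate* if the winner's mean is within $\eta u$ of both the score and $\max_{i\in\mathcal S}\mu_i$. Let $G$ be the event that all executed appraisals are accurate and no sweep is aborted. Let $\Delta_{\min}$ be the smallest $g$-gap among the winners, and put $d=(\mu^*-\ell)/u$.

**Lemma 1.** *Under (1), the following hold.*

*(a) $\mathbb P(G^c)=O(\eta)$.*

*(b) Given the pilot, the best arm fails each of its tests independently, with probability at most $\exp(-2bs(d-b)_+)$.*

*(c) On $G$, we have $\Delta_{\min}\le(d+3\eta)u$. If, in addition, the best arm passes in an executed sweep, then $\Delta_{\min}\le\eta u$.*

*(d) The output $J$ satisfies $\mathbb E\Delta_{g,J}\le\mathbb E[\Delta_{\min}\mathbf 1_G]+O(\sqrt\eta\,u)$.*

**Proposition 1.** *Assume (1), with $s\in[\frac14,1]$ and $b=1/(2\sqrt s)$. With one sweep, Algorithm 2 makes at most $(s+31\eta)Q$ pulls, and on every instance*
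$$\mathbb E\Delta_{g,J}\le\big((es)^{-1/2}+O(\sqrt\eta)\big)u .$$

*Proof.* Since $\eta^2Q\ge K/4\ge1$, Steps 1 and 4 each use at most $2\eta Q$ pulls. Each of the two appraisals uses at most $4\eta^2Q\le\eta Q$. This gives the count.

By Lemma 1(b) and (c),
$$\mathbb E[\Delta_{\min}\mathbf 1_G]\le u\Big(3\eta+\sup_{d\ge0}d\,e^{-\sqrt s\,(d-b)_+}\Big).$$
The supremum is attained at $d=2b$ and equals $(es)^{-1/2}$. Lemma 1(d) completes the proof. ∎

With $s=1$, a reserve of $\tau\approx Q$ rounds thus leaves an expected gap of about $\sqrt{K/(4e\tau)}$ at most. Appendix A proves Lemma 1 and deduces Theorem 1.

## 5. The Regret Lower Bound

In the instance $\nu^0$, every arm has a Bernoulli$(\frac12)$ $g$-reward. Arm 1 has $f$-reward 1, and every other arm has $f$-reward 0. For $j\ge2$ and $\delta\in(0,\frac12)$, the instance $\nu^{j,\delta}$ raises the mean $g$-reward of arm $j$ to $\frac12+\delta$. A pull of an arm other than arm 1 is called *paid*, since it costs one unit of regret in all these instances.

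Put
$$\gamma_K=\frac{K-2}{K-1}\,(K-1)^{-1/(K-2)}\sqrt{\frac{K-2}{K}} .$$
Each factor increases to 1 as $K$ grows, and $\gamma_3>1/7$.

**Lemma 2.** *Suppose that under $\nu^0$ a policy makes at most $p>0$ paid pulls in expectation during its first $n$ rounds. Then on some $\nu^{j,\delta}$,*
$$\mathbb E\Delta_{g,J_n}\ge\gamma_K\sqrt{\frac{K}{4e(p+K)}} .$$

The proof is in Appendix B. A policy cannot tell two dates apart before the earlier one, so its preparation for the early date is also charged at the late date.

**Theorem 2 (Two-date lower bound).** *For every policy $\pi$ and all dates $n\le N$,*
$$R_\pi(n)^2\,\big(R_\pi(N)+K\big)\ge\gamma_K^2\,\frac{K(T-n)^2}{4e}.$$

*Proof.* Under $\nu^0$, the expected number of paid pulls by round $n$ is at most the number by round $N$, which is at most $R_\pi(N)$. Apply Lemma 2 with $p=R_\pi(N)$, and multiply by $T-n$. ∎

For example, regret $O(\sqrt{KT})$ at the last date forces regret of order at least $K^{1/4}T^{3/4}$ at date $T/2$. The known-date rate there is $K^{1/3}T^{2/3}$.

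Theorems 1 and 2 together describe the whole frontier.

**Theorem 3 (Fixed reserves match every policy).** *For every policy $\pi$, some FLR policy satisfies $R_{\rm FLR}(N)\lesssim R_\pi(N)$ for all $N\in\mathcal D_0$. Moreover, for each $\varepsilon>0$ there is $C_\varepsilon$ such that, if $K\ge C_\varepsilon$, it can be chosen with*
$$R_{\rm FLR}(N)\le(1+\varepsilon)R_\pi(N)+C_\varepsilon R^*(N)\qquad\text{for all }N\in\mathcal D_0 .$$

**Theorem 4 (Price of an unknown date).** *For a nonempty $\mathcal D\subseteq\mathcal D_0$, put*
$$r=\min_{N\in\mathcal D}R^*(N),\qquad\alpha=\min_{N\in\mathcal D}\frac{R^*(N)}{T-N},\qquad\Gamma=\Big(\frac{K}{4e\,\alpha^2r}\Big)^{1/3}.$$
*Then $\rho(\mathcal D)\asymp1+\Gamma$, and $\rho(\mathcal D)/\Gamma\to1$ whenever $K\to\infty$ and $\Gamma\to\infty$. Both are attained by FLR with $x=\Gamma r$. In particular:*

*(a) $\rho(\mathcal D_0)\asymp(T/K)^{1/18}$, with $x\asymp K^{4/9}T^{5/9}$.*

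*(b) If all dates in $\mathcal D$ are balanced, and $H_-$ and $H_+$ are the shortest and longest commitments, then $\rho(\mathcal D)\asymp(H_+/H_-)^{2/9}$.*

The proofs are in Appendix B. Two dates already produce the full price in (a): the midpoint, and any later date with $H\le K^{1/4}T^{3/4}$.

**Remark 1 (A known distribution of the date does not remove the price).** Let $N=\lfloor T/2\rfloor$ with probability $\theta=(K/T)^{1/6}$, and let $N=T-1$ otherwise. Then $\mathbb ER^*(N)\asymp\sqrt{KT}$, by (5) below. Suppose a policy makes $p$ paid pulls in expectation by the midpoint under $\nu^0$. Averaged over the date, its regret is at least $p$ on $\nu^0$. By Lemma 2, it is $\gtrsim\theta T\sqrt{K/(p+K)}$ on some other instance. The larger of the two is $\gtrsim K^{4/9}T^{5/9}=(T/K)^{1/18}\sqrt{KT}$.

## 6. Extensions

### 6.1 Advance Notice and Prior Knowledge on the Shift

Suppose the policy learns $N$ at the end of round $(N-W)_+$, for a known integer $W\ge0$. Suppose also that instances are restricted to $|g-f|\le D/2$, for a known $D\in(0,2]$. This is the perturbed affine model of JTZ with slope one. Let $\rho_{W,D}$ be the price of $\mathcal D_0$, measured against the known-date minimax regret of this class. The basic model is the case $W=0$, $D=2$.

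**Theorem 5.** *With $V=K^{1/3}(T/D)^{2/3}$ and the convention $V/0=\infty$,*
$$\rho_{W,D}\asymp1+\min\Big\{\Big(\frac{D^2T}{K}\Big)^{1/18},\ \sqrt{\frac VW}\Big\}.$$

For unrestricted shifts, notice shorter than $K^{4/9}T^{5/9}$ leaves the order of the price unchanged. Notice of order $K^{1/3}T^{2/3}$ makes the price bounded. Without notice, the price is bounded exactly when $D\lesssim\sqrt{K/T}$.

### 6.2 The Value of Adapting the Reserve

By Theorem 4, when $K$ and the price are large, adapting the reserve to the data does not improve even the leading constant of the price. For a known date, JTZ show that adaptation does not improve the rate. We now show that it does improve the constant, but only slightly.

A *fixed-reserve policy* chooses $\tau\le N$ in advance. Its first $\tau$ pulls and its commitment depend only on the $g$-rewards of those rounds and on internal randomness. Let $R^{\rm fix}(N)$ be the minimax regret of such policies for a known date $N$.

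**Theorem 6.** *Put $Q=(KH^2/4)^{1/3}$. Let $K\to\infty$ with $Q\le N$ and $\sqrt{KN}=o(Q)$. Then*
$$\frac{R^{\rm fix}(N)}{Q}\to\frac{3}{(4e)^{1/3}}=1.3541\ldots,\qquad 2^{1/3}-o(1)\le\frac{R^*(N)}{Q}\le1.286+o(1).$$
*Hence $0.93<R^*(N)/R^{\rm fix}(N)<0.95$ eventually.*

The adaptive policy splits its reserve into short sweeps and stops early once it finds an arm well above the pilot level. Appendix C proves Theorems 5 and 6.

## 7. Conclusion

The three-regime guarantee of JTZ cannot be extended to an unknown date, and the unavoidable loss is of order $(T/K)^{1/18}$. Their recommendation to fix the reserve in advance does survive. With a different length, a fixed reserve is order-optimal for every set of possible dates.

We have not determined the known-date constant in Theorem 6, which lies between $1.259$ and $1.286$. Exact constants for a fixed number of arms are also left open.

## Appendix A. Missing Proofs in Section 4

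**Proof of Lemma 1.**

*(a) Appraisals.* A completed sweep makes at most $2Q$ pulls, so at most $2Q/\bar n\le\eta^6K/2$ arms pass. Every appraised set therefore has at most $2\eta^6K$ arms. The winner's expected shortfall is at most
$$5\sqrt{2\eta^6K/(\eta^2Q)}\le15\eta^2u,$$
and the score has conditional variance at most $1/(4\eta^2Q)=u^2/(\eta^2K)$. By the inequalities of Markov and Chebyshev, an appraisal is inaccurate with probability at most $15\eta+1/(\eta^4K)\le16\eta$.

*The level.* Let $m=\lceil\eta^6K\rceil$. By exchangeability, one further uniform arm has a strictly larger mean than all $m$ pilot arms with probability at most $1/(m+1)$. The expected number of such arms is thus at most $\eta^{-6}$, and the number exceeds $\eta^{-7}$ with probability at most $\eta$. If the pilot appraisal is accurate, then $\ell$ is at least every pilot mean. So, with probability $1-O(\eta)$, at most $\eta^{-7}$ arms have $\mu_i>\ell$. Condition on such a pilot.

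*Sweeps.* We have $\bar n\le8\eta^{-6}Q/K\le8\eta^8Q$. The arms above $\ell$ therefore use at most $8\eta Q$ pulls in a sweep.

Consider an arm with $\mu_i\le\ell$, and let $n_i\le\bar n$ be the length of its test. The increments $g-\ell-bu$ are at least $-2$ and have mean at most $-bu$. The stopped sum is at least $-bs/(4u)-2$, so Wald's identity gives
$$\mathbb En_i\le\frac{s}{4u^2}+\frac2{bu}\le(s+16\eta)\frac QK .$$
These lengths are independent, so their sum has variance at most $\bar n\sum_i\mathbb En_i\le16\eta^8Q^2$. The sum exceeds $(s+17\eta)Q$ with probability at most $16\eta^6$. Otherwise the sweep is not aborted. A union bound over at most 200 sweeps and 201 appraisals proves (a).

*(b)* Assume $d>b$, and let $X_n$ be the best arm's running sum. Its increments have mean $\theta=(d-b)u$ and lie in an interval of length 1. By Hoeffding's lemma, $\exp(-8\theta X_n)$ is a supermartingale. Ville's inequality bounds the failure probability by $\exp(-8\theta\cdot bs/(4u))=\exp(-2bs(d-b))$. Different tests use independent samples.

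*(c)* On $G$, the pilot winner has mean at least $\ell-3\eta u$. The winner of any set containing the best arm has mean at least $\mu^*-\eta u$.

*(d)* The run-off loses at most $5\sqrt{202/(\eta Q)}=O(\eta u)$ in expectation against the best arm in $\mathcal F$. That arm has gap at most $\Delta_{\min}\mathbf 1_G+\Delta_{g,i_0}\mathbf 1_{G^c}$. The fallback is independent of $G$, and $\mathbb E\Delta_{g,i_0}\le10u/\sqrt\eta$. By (a), the second term has expectation $O(\sqrt\eta\,u)$. ∎

**Proof of Theorem 1.** Stage I costs at most $\tau$, and Stage II costs at most $5\sqrt{KN}$. With the explorer $\mathrm{Select}([K],\tau)$, (F1) gives
$$R_{\rm FLR}(N)\le\tau+5\sqrt{KN}+5H\sqrt{K/\min\{\tau,N\}}.\tag{3}$$
Taking $\tau=\lceil x\rceil$ proves (2) with universal constants.

For the sharp version, use Algorithm 2 with one sweep and
$$s=1,\quad b=\tfrac12,\quad\tau=\lceil x+K/\eta^2\rceil,\quad Q=\frac{\tau}{1+31\eta},\quad u=\sqrt{\frac K{4Q}} .$$
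Then $Q\ge\tau/2$ and $u\le\eta$, so (1) holds once $K\ge\eta^{-14}$. Choose $\eta$ small enough, depending only on $\varepsilon$, that Proposition 1 bounds the expected gap of the output by $(1+\varepsilon)\sqrt{K/(4e\tau)}$.

If $N<\tau$, the opening run has made at least $\min\{N,\eta Q\}\ge\eta N/2$ pulls. So, with $y=H\sqrt{K/(4ex)}$, every date satisfies
$$R_{\rm FLR}(N)\le x+(1+\varepsilon)y+\frac{2K}{\eta^2}+5\sqrt{KN}+5H\sqrt{\frac{2K}{\eta N}} .$$
The last three terms are at most $C_\varepsilon\psi(N)$. Finally, $x+y=\max\{x,y\}+\min\{x,y\}$, and $\min\{x,y\}\le x^{1/3}y^{2/3}\le K^{1/3}H^{2/3}\le\psi(N)$. ∎

## Appendix B. Missing Proofs in Section 5

**Proof of Lemma 2.** Put $k=K-1$ and $\kappa=-\frac12\log(1-4\delta^2)$. Let $L_j$ be the likelihood ratio of the first $n$ rounds under $\nu^{j,\delta}$ against $\nu^0$. Sums over $j$ run over $2,\dots,K$.

Each pull of arm $j$ adds a term with conditional mean $-\kappa$ to $\log L_j$ under $\nu^0$. Hence $\mathbb E_0\sum_j\log L_j\ge-\kappa p$.

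Let $J=\max\{J_n,2\}$, so that $J\ne j$ implies $J_n\ne j$. Since $\mathbb E_0L_j=1$, Jensen's inequality gives $\mathbb E_0\log L_J\le\log\mathbb E_0\sum_jL_j=\log k$. By a change of measure and the AM–GM inequality,
$$\frac1k\sum_j\mathbb P_j(J\ne j)=\mathbb E_0\Big[\frac1k\sum_{j\ne J}L_j\Big]\ge\frac{k-1}k\,\mathbb E_0\exp\Big(\frac{\sum_j\log L_j-\log L_J}{k-1}\Big).\tag{4}$$
Put $q=p/(k-1)$. By Jensen's inequality, the right side is at least
$$\frac{k-1}{k}\,k^{-1/(k-1)}\,(1-4\delta^2)^{q/2}.$$

Choose $4\delta^2=1/(q+1)$. Then $(1-4\delta^2)^{q/2}\ge e^{-1/2}$ and $\delta\ge\frac12\sqrt{(K-2)/(p+K)}$. Under $\nu^{j,\delta}$, every arm other than $j$ has $g$-gap $\delta$. Taking the worst $j$ proves the lemma. ∎

**The known-date benchmark.** We need the rate of JTZ without logarithmic factors:
$$R^*(N)\asymp\psi(N).\tag{5}$$
The upper bound is Theorem 1 with $x=K^{1/3}H^{2/3}$. For the lower bound, (F2) gives $R_\pi(N)\gtrsim\sqrt{KN}\ge K$. Theorem 2 with $n=N$ then gives $R_\pi(N)^3\gtrsim KH^2$. Lemma 2 with $p=N$ gives $R_\pi(N)\gtrsim H\sqrt{K/N}$.

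**Proof of Theorem 3.** Let $N_0$ minimize $R_\pi$ over $\mathcal D_0$, and apply Theorem 1 with $x=R_\pi(N_0)+K$. At every date, $x\le R_\pi(N)+\psi(N)$. For the other term in the maximum there are two cases.

- If $N\le N_0$, Theorem 2 gives $H\sqrt{K/(4ex)}\le R_\pi(N)/\gamma_K$.
- If $N>N_0$, (5) gives $x\gtrsim K^{1/3}(T-N_0)^{2/3}\ge K^{1/3}H^{2/3}$. Hence $H\sqrt{K/x}\lesssim\psi(N)$.

The maximum in (2) is therefore at most $R_\pi(N)/\gamma_K+O(\psi(N))$. Both claims follow from (5), since $R^*\le R_\pi$, $\gamma_K\ge1/7$, and $\gamma_K\to1$. ∎

**Proof of Theorem 4.** *Upper bound.* For $x=\Gamma r$, we have $\sqrt{K/(4ex)}=\Gamma\alpha$. The maximum in (2) is then at most $\Gamma R^*(N)$ for all $N\in\mathcal D$. By (5), $\rho(\mathcal D)\le\beta\Gamma+O(C)$.

*Lower bound.* Let $n\in\mathcal D$ attain $\alpha$, and let $N\in\mathcal D$ attain $r$. If $N<n$, then (5) gives
$$\alpha^2r\gtrsim\Big(\frac K{T-n}\Big)^{2/3}K^{1/3}(T-N)^{2/3}\ge K,$$
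so $\Gamma=O(1)$. If $n\le N$, take any policy and let $\lambda$ be its largest ratio $R_\pi/R^*$ on $\mathcal D$. Theorem 2 gives $\lambda^2(\lambda+K/r)\ge\gamma_K^2\Gamma^3$, and $K/r=O(1)$.

In both cases, $\rho(\mathcal D)\ge\gamma_K^{2/3}\Gamma-O(1)$. Together with $\rho\ge1$ and the upper bound, this proves the two general claims.

*(a)* Every date satisfies
$$\psi(N)\ge\sqrt{KN}+H\sqrt{K/N}=T\sqrt{K/N}\ge\sqrt{KT},\qquad \psi(N)/H\ge(K/T)^{1/3}.$$
The first bound is tight up to a constant when $N\ge T/2$ and $H\le K^{1/4}T^{3/4}$. The second is tight up to a constant at $N=\lfloor T/2\rfloor$. Hence $r\asymp\sqrt{KT}$, $\alpha\asymp(K/T)^{1/3}$, and $\Gamma^3\asymp(T/K)^{1/6}$.

*(b)* Here $r\asymp K^{1/3}H_-^{2/3}$ and $\alpha\asymp(K/H_+)^{1/3}$, so $\Gamma^3\asymp(H_+/H_-)^{2/3}$. ∎

## Appendix C. Missing Proofs in Section 6

### C.1 Proof of Theorem 5

All regrets in this proof refer to the restricted class. Put $z=D^2T/K$ and
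$$\psi_D(N)=\sqrt{KN}+(KD)^{1/3}H^{2/3}+H\sqrt{K/N}.$$
Direct calculation gives
$$\psi_D(N)\ge\max\{\sqrt{KT},\,H\sqrt{K/V}\},\qquad DV=T\sqrt{K/V}=z^{1/6}\sqrt{KT}.\tag{6}$$

*Upper bound.* Let $m^*=\lceil K^{1/3}(H/D)^{2/3}\rceil$. Give the first $\tau$ rounds, and the last $\min\{W,m^*\}$ rounds of the experiment, to one copy of Tsallis-INF run on $g$. The notice makes this schedule feasible. Give all other rounds to a second copy run on $f$. Commit to a uniformly random pull of the first copy.

The first copy receives $m$ rounds, where
$$\min\{N,\,m^*,\,\max\{\tau,W\}\}\le m\le\min\{N,\,\tau+m^*\}.$$
Since $\Delta_{f,i}\le\Delta_{g,i}+D$, these rounds cost at most $5\sqrt{Km}+Dm$. By (F1),
$$R_\pi(N)\lesssim\psi_D(N)+D\tau+H\sqrt{K/\max\{\tau,W\}}.\tag{7}$$
By (6), the ratio $R_\pi/\psi_D$ is
$$\lesssim1+z^{1/6}\,\tau/V+\sqrt{V/\max\{\tau,W\}}.$$
The choice $\tau=\lceil Vz^{-1/9}\rceil$ gives $O(1+z^{1/18})$. For $W\ge1$, the choice $\tau=0$ gives $O(1+\sqrt{V/W})$.

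*The benchmark.* Modify the instances of Section 5. If $Y$ is the original Bernoulli reward, set $g=\frac14+\frac Y2$. Set $f=g+\frac D8$ for arm 1 and $f=g-\frac D8$ for the other arms. These instances lie in the class and reveal the same information as before. The $g$-gaps are halved, and a paid pull costs $D/4$ under the modified $\nu^0$.

Applying (F2) with $f=g$ gives $R_\pi(N)\gtrsim\sqrt{KN}\ge K$. Lemma 2 with $p=\min\{N,4R_\pi(N)/D\}$ then gives the other two terms of $\psi_D$. Conversely, (7) with $W=T$ and $\tau=0$ gives $R^*\lesssim\psi_D$. So $R^*\asymp\psi_D$.

*Lower bound.* We may assume $z\ge1$, since otherwise $\rho_{W,D}\ge1$ suffices. Let $n=\lfloor T/2\rfloor$, so that $R^*(n)\asymp DV$ and $R^*(T-1)\asymp\sqrt{KT}$.

Take a policy with largest ratio $\lambda$. It behaves identically under the dates $n$ and $T-1$ through round $(n-W)_+$. Under date $n$ and the modified $\nu^0$, its expected number of paid pulls is therefore at most $4R_\pi(T-1)/D+W$. Lemma 2 gives
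$$\lambda DV\gtrsim T\sqrt{\frac K{\lambda\sqrt{KT}/D+W}} .$$
By (6), this says $\lambda^3z^{-1/6}+\lambda^2W/V\gtrsim1$. Hence $\lambda\gtrsim\min\{z^{1/18},\sqrt{V/W}\}$. ∎

### C.2 Proof of Theorem 6

Put $u=(K/(4H))^{1/3}$, so that $Q=K/(4u^2)=Hu$. Since $K\le\sqrt{KN}=o(Q)$, we have $u\to0$. Take $\eta=\max\{u,K^{-1/14}\}\to0$. Both policies below eventually use fewer than $Q\le N$ pulls in Stage I, and their Stage II costs $o(Q)$.

**Step 1: Fixed reserves.** The function $s+(es)^{-1/2}$ has minimum $3(4e)^{-1/3}$, attained at $s=(4e)^{-1/3}\in[\frac14,1]$. Proposition 1 with this $s$ gives the upper bound.

Conversely, take a fixed-reserve policy and apply Lemma 2 with $n=\tau$ and $p=\tau+1$. In the resulting instance, move the unit $f$-reward to the arm with the fewest expected pulls in the first $\tau$ rounds. This changes neither those pulls nor the commitment. The regret is then at least
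$$\Big(1-\frac1K\Big)\tau+\gamma_KH\sqrt{\frac K{4e(\tau+1+K)}} .$$
Writing $\tau+1+K=sQ$, this is at least $(1-o(1))\big(s+(es)^{-1/2}\big)Q-o(Q)$.

**Step 2: Lower bound for all policies.** Use the notation from the proof of Lemma 2, with $n=N$ and $\delta=2^{1/3}u$. Then $H\delta=2^{1/3}Q$ and $k/\kappa=(1+o(1))2^{1/3}Q$. If $M$ is the number of paid pulls, the regret on $\nu^{j,\delta}$ is at least $\mathbb E_jM+H\delta\,\mathbb P_j(J\ne j)$.

Under $\nu^0$, the $g$-rewards of successive paid pulls can be read from one i.i.d. Bernoulli$(\frac12)$ sequence $Y_1,Y_2,\dots$. Put
$$X_t=\sum_{v\le t}\log\big(1+2\delta(2Y_v-1)\big).$$
After $t\le M$ paid pulls, the $k$ log-likelihood ratios sum to $X_t$. The event $\{M>t\}$ is determined before $Y_{t+1}$ is seen. A change of measure and AM–GM therefore give
$$\frac1k\sum_j\mathbb P_j(M>t)\ge\mathbb E_0\big[\mathbf 1\{M>t\}\,e^{X_t/k}\big].$$
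Summing over $t$ and using (4), the regret averaged over $j$ is at least $\mathbb E_0\Phi$, where
$$\Phi=\sum_{t=0}^{M-1}e^{X_t/k}+H\delta\,\frac{k-1}k\exp\Big(\frac{X_M-\log L_J}{k-1}\Big).$$

Fix $c>0$ and put $t_0=\lceil ck/\kappa\rceil$. The increments of $X$ have mean $-\kappa$ and variance $O(\kappa)$. By Kolmogorov's inequality, $\max_{t\le t_0}|X_t+\kappa t|\le k^{2/3}$ with probability $1-o(1)$. By Markov's inequality, $L_J\le k^2$ with probability at least $1-1/k$.

Suppose both events hold. If $M\le t_0$, then
$$\Phi\ge(1-o(1))\Big[\frac k\kappa\big(1-e^{-\kappa M/k}\big)+H\delta\,e^{-\kappa M/k}\Big]\ge(1-o(1))\,2^{1/3}Q .$$
If $M>t_0$, the first $t_0$ terms alone give $\Phi\ge(1-o(1))(1-e^{-c})\,2^{1/3}Q$. Letting $c\to\infty$ proves the lower bound.

**Step 3: An adaptive reserve.** Run Algorithm 2 with repeated sweeps, using $b=0.65$ and $s=1/400$. A sweep *signals* if its score is at least $\ell+0.95u$. Run 100 sweeps, and then continue only while no sweep has signalled, up to 200 sweeps in total. After the run-off, start Stage II.

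Let $Z=(\text{number of sweeps})/400+\Delta_{\min}/u$. By Lemma 1(a) and (d), the regret is at most $(\mathbb E[Z\mathbf 1_G]+o(1))Q$, uniformly over instances. We show that, given any pilot, $\mathbb E[Z\mathbf 1_G]\le1.286+O(\eta)$. The $O(\eta)$ terms are omitted from the displays below.

Put $\lambda=1.3(d-0.65)_+$. Let $A$ be the first of the 200 sweeps whose test the best arm passes, with $A=\infty$ if there is none. Lemma 1(b) gives $\mathbb P(A>j)\le e^{-\lambda j/400}$ for $j\le200$. On $G$, an executed sweep that signals has a winner with gap at most $(d-0.95+\eta)u$.

*Case 1: $d<0.95+2\eta$.* On $G$, a signal gives $\Delta_{\min}\le3\eta u$. Without a signal, all 200 sweeps are executed. By Lemma 1(c), the expectation is at most
$$\tfrac12+d_+e^{-\lambda/2}\le\tfrac12+0.95\,e^{-0.195}<1.282,$$
since $d_+e^{-\lambda/2}$ is nondecreasing for $d\le1/0.65$.

*Case 2: $d\ge0.95+2\eta$.* On $G$, sweep $A$ signals if it is executed. Let $B$ be the first sweep that would signal if no sweep were aborted and the best arm were deleted from every set of passing arms. Put $B=\infty$ if there is none.

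The variable $B$ does not involve the best arm's tests, so it is independent of $A$. On $G$, the actual sweeps agree with these hypothetical ones before sweep $A$. The number of sweeps is therefore $\max\{100,\min\{A,B,200\}\}$ on $G$. We now condition on $B$.

Suppose $B\le200$. Put $j=\max\{100,B\}$ and $w=j/400\in[\frac14,\frac12]$. On $G$, at most $j$ sweeps are executed. If $A\le j$, sweep $A$ is among them, and otherwise sweep $B$ signals. The expectation is at most
$$w+(d-0.95)e^{-\lambda w}\le w+\frac{e^{-1-0.39w}}{1.3w}<1.277 .$$
The middle expression is the maximum over $d$. It is convex in $w$, and its values at the two endpoints are below $1.277$ and $0.966$.

Suppose $B=\infty$, and put $y=e^{-\lambda/4}$. The expectation is at most
$$\frac14+\frac1{400}\sum_{j=100}^{199}e^{-\lambda j/400}+dy^2\ \le\ \frac14+\frac{50.5\,y+49.5\,y^2}{400}+dy^2,$$
where the convex summand is bounded by its chord between $j=100$ and $j=200$. Since $(y-0.8)^2\ge0$, we have $y\le0.4+0.625y^2$. The bound is therefore at most
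$$0.3005+(d+0.203)\,e^{-0.65(d-0.65)}\ \le\ 0.3005+\frac{e^{-1+0.65\cdot0.853}}{0.65}\ <\ 1.286 .$$

This proves the upper bound on $R^*(N)$. The last claim follows from $2^{1/3}/1.3542>0.93$ and $1.286/1.3541<0.95$. ∎
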